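# Sparse control of the Bloch equation: sharp slices from almost logarithmically many active time steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannel and Rund computed sparse radio-frequency refocusing pulses by a hybrid semismooth quasi-Newton method. We study how sparse such pulses can be in their model: real, bounded, piecewise constant controls on a fixed time grid, a constant gradient, and no relaxation. We leave the time horizon free and assume that the field of view lies below the Nyquist limit of the grid. For every amplitude bound and every fixed ripple of at most $1/4$, we prove that the least number of nonzero control values needed for transition width $\delta$ is $(\log(1/\delta))^{1+o(1)}$, although the pulse must have at least $1/(8\delta)$ time steps. We also show that a squared tracking error $\varepsilon$ can be reached with polylogarithmically many nonzero values, whereas the linearized model requires a power of $1/\varepsilon$. The results are asymptotic, and the exact exponent for the tracking error remains open.

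**Keywords:** Bloch equation, sparse optimal control, RF pulse design, lower bounds, composite pulses

## 1. Introduction

The main application in [15] is the design of slice-selective refocusing pulses through the problem

$$\min_{|u|\le A}\ \frac12\big\|\,|b_u|^2-\chi\,\big\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}.\tag{P}$$

Here $u$ is piecewise constant on a time grid, $b_u$ is a Cayley–Klein parameter of the Bloch equation, and $\chi$ is the indicator function of the slice. The $L^1$ term is included because the amplifier has a limited duty cycle. Its effect is measured by counting time steps: the pulses in [15, Table 7] are active in 163 to 268 of 269 steps.

In this paper we ask how far this count can be reduced by any method. For fixed ripple we determine its growth exponent, in terms of the logarithm of the transition width, by a lower bound and a matching construction.

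Earlier theory concerns other resources. The Shinnar–Le Roux algorithm [17] and inverse scattering [9, 14] control duration and energy, but do not force control values to vanish. The energy formula [14, Theorem 1.7.1] shows that a small ripple is costly, but gives no diverging bound for a narrow transition at fixed ripple. Ensemble controllability [4, 12, 19] establishes that profiles can be approximated. In quantum signal processing and the related nonlinear Fourier analysis [1, 8, 16], the $\ell^1$ norm and the decay of the coefficients have been estimated. Such estimates do not limit the number of nonzero coefficients. Sparse approximation by trigonometric sums [7] does count coefficients, but it concerns a linear problem. We are not aware of an earlier polylogarithmic bound on the number of active steps of a slice-selective refocusing pulse.

Our contributions are

- a lower bound on the number of active steps that holds for all amplitudes and durations;
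- pulses that attain the exponent of this bound at fixed ripple, under any amplitude bound and with nearly minimal duration;
- a proof that the linearized model needs almost quadratically more active steps at fixed ripple and linear phase, and superpolynomially more for a given tracking error.

The construction uses several ideas from elsewhere. Computing conjunctions by commutators is due to Barrington [3], and Cleve [6] obtained nearly linear simulations of formulas by bounded-width programs. Random selection of frequencies goes back to Maurey [18] and was used for quantum automata in [2]. Errors are reduced by Grover's fixed-point recursion [10]. The inversion formulas of Section 4.1 are modeled on decoupling cycles [11, 13] and on the inverse-free Solovay–Kitaev algorithm [5].

Section 2 contains the setting and the results, and Section 3 the lower bounds. In Section 4 we realize one fixed rotation on the whole field of view. Section 5 builds the sparse pulses from it, and Section 6 concludes.

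## 2. Problem setting and main results

### 2.1. Problem setting

Let $X,Y,Z$ be the Pauli matrices. We write

$$D(\varphi):=e^{i\varphi Z},\qquad R(\varphi):=e^{i\varphi X},\qquad K:=R(\pi/2)=iX,\qquad T(v):=e^{i(xZ+vX)},$$

where $x$ is the position in the field of view $\Omega=[-c,c]$. A *pulse* of duration $L\in\mathbb N$ is a vector $u\in[-A,A]^L$. Its propagator is

$$U_u(x):=T(u_L)\cdots T(u_1)\in SU(2),$$

and $b_u(x)$ is the lower left entry of $U_u(x)$. This is exactly the Cayley–Klein recursion of [15, Section 5.3], after the control is multiplied by $\gamma\tau/2$ and the position by $\gamma\tau G/2$. Here $\gamma$ is the gyromagnetic ratio, $\tau$ the step size and $G$ the constant gradient.

The number of nonzero entries of $u$ is denoted by $\|u\|_0$. With $\chi$ the indicator function of the slice $[-d,d]$, the tracking error is

$$\mathcal E(u):=\frac12\int_\Omega\big(|b_u|^2-\chi\big)^2\,dx.$$

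We say that $u$ has *transition width $\delta$ and ripple $\eta$* if

$$\big|\,|b_u(x)|^2-\chi(x)\big|\le\eta\qquad\text{for all }x\in\Omega\text{ with }\big||x|-d\big|\ge\delta.\tag{1}$$

Since $U$ and $-U$ induce the same rotation of the magnetization, we use the bi-invariant distance $\operatorname{dist}(U,V):=\min_\pm\|U\pm V\|$, where $\|\cdot\|$ is the operator norm.

The Dyson expansion gives $\|\partial_x^jT(v)\|\le1$. Together with the Leibniz rule and $XZX=-Z$, this yields

$$\|\partial_x^jU_u(x)\|\le L^j\qquad\text{and}\qquad U_u(-x)=XU_u(x)X.\tag{2}$$

### 2.2. Assumption and results

The following assumption is in force throughout.

**Assumption 1.** *There holds $A>0$ and $0<d<c<\pi/2$.*

The inequality $c<\pi/2$ is the Nyquist condition for the time grid. The data of [15] give $c\approx0.16$. We set $\delta_0:=\min\{d,c-d\}$ and $\operatorname{sinc}x:=\sin(x)/x$. Unless stated otherwise, constants $C$ depend only on $A$, $c$ and $d$.

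**Theorem 2.1.** *Let $n\ge1$ and $\|u\|_0\le n$. Then:*

1) *If $u$ satisfies (1) with $\eta\le1/4$, then $\delta>\delta_0(100n)^{-n}$.*
2) *There holds $\mathcal E(u)\ge\frac{\delta_0}{4}(100n)^{-n}$.*

**Theorem 2.2.** *Let $\delta,\eta\in(0,1/4]$ and $\ell:=\log(1/\delta)$. There is a pulse $u$ with*

$$\|u\|_0\le n_*:=C\,\ell\,e^{4\sqrt{\log\ell}}\,\log^{31}(1/\eta)$$

*and duration at most $n_*/\delta$ such that*

$$\operatorname{dist}(U_u(x),K)\le\eta\ \text{ for }|x|\le d,\qquad \operatorname{dist}(U_u(x),I)\le\eta\ \text{ for }d+\delta\le|x|\le c.\tag{3}$$

**Corollary 2.3.**

1) *Fix $\eta\in(0,1/4]$ and let $n(\delta)$ be the least value of $\|u\|_0$ subject to (1). As $\ell=\log(1/\delta)\to\infty$,*
$$(1-o(1))\frac{\ell}{\log\ell}\le n(\delta)\le C_\eta\,\ell\,e^{4\sqrt{\log\ell}}.$$
*In particular, $n(\delta)=(\log(1/\delta))^{1+o(1)}$.*
2) *Let $\tilde n(\varepsilon)$ be the least value of $\|u\|_0$ subject to $\mathcal E(u)\le\varepsilon$. As $\varepsilon\to0$,*
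$$(1-o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le\tilde n(\varepsilon)\le C\log^{33}(1/\varepsilon).$$

*Proof.* The lower bounds follow by taking logarithms in Theorem 2.1. Property (3) implies (1) with ripple $\eta^2$, hence also $\mathcal E(u)\le\delta+c\eta^4$. This proves 1), and the choice $\delta=\eta=\varepsilon/4$ proves 2). □

**Remark 1.** By (2), $|b_u|^2$ is $2L$-Lipschitz, so (1) with $\eta\le1/4$ forces $L\ge1/(8\delta)$. The duration in Theorem 2.2 is thus minimal up to a polylogarithmic factor. Moreover, (3) prescribes the entire rotation. It therefore also covers the tracking functional without crusher gradients in [15, Section 5.3].

The small-tip-angle model replaces $b_u$ by its linearization at $u=0$,

$$b_u^{\rm lin}(x)=i\operatorname{sinc}(x)\sum_{m=1}^Lu_me^{i(2m-1-L)x}.$$

The next result shows that the nonlinearity is essential.

**Proposition 2.4.** *Replace $b_u$ by $b_u^{\rm lin}$ in (1) and in $\mathcal E$. Let $n\ge1$ and $\|u\|_0\le n$. Then:*

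1) *If $u$ is palindromic, i.e., $u_m=u_{L+1-m}$, and satisfies (1) with $\eta\le1/4$, then $n\ge(\log(1/\delta))^{2-o(1)}$ as $\delta\to0$.*
2) *For arbitrary $u$ there holds $\mathcal E(u)\ge C^{-1}n^{-3}$.*

## 3. Lower bounds

### 3.1. The Bloch equation

A sparse pulse contains few waiting times. We show that this gives its profile a small almost-period.

*Proof of Theorem 2.1.* After appending zeros if necessary, we can write

$$U_u(x)=D(t_nx)T(v_n)D(t_{n-1}x)\cdots T(v_1)D(t_0x).$$

The two outer factors do not affect $|b_u|$. Let $Q:=100n$ and $0<\delta\le\delta_0Q^{-n}$. By Dirichlet's simultaneous approximation theorem there is an integer $1\le k\le Q^{n-1}$ such that each $kt_j\delta/\pi$, $1\le j\le n-1$, is within $1/Q$ of an integer. Put $h:=k\delta\in[\delta,\delta_0/Q]$.

If $x$ is replaced by $x+2h$, each inner factor $D(t_jx)$ changes by at most $2\pi/Q$, and each $T(v_j)$ by at most $2h$. Hence

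$$\big|\,|b_u(x+2h)|^2-|b_u(x)|^2\big|\le2n\Big(\frac{2\pi}Q+2h\Big)<\frac15\qquad\text{for all }x.\tag{4}$$

**Proof of 1):** For $x=d-h$, inequality (4) contradicts (1).

**Proof of 2):** Take $\delta=\delta_0Q^{-n}$. By (4),

$$\big(1-|b_u(x)|^2\big)^2+|b_u(x+2h)|^4\ge\frac8{25}.$$

Integration over $x\in(d-2h,d)$ gives $\mathcal E(u)\ge8h/25\ge\delta/4$. □

### 3.2. The small-tip-angle model

*Proof of Proposition 2.4.* Fix $\psi\in C_c^\infty((0,c))$ with $0\le\psi\le1$ and $\psi=1$ on $[d-\delta_0/2,d+\delta_0/2]$. We write $\hat f(s)=\int f(x)e^{-isx}dx$.

**Proof of 1):** We may assume that $\delta$ is small and $n\le\delta^{-1/2}$. The function $F:=-ib_u^{\rm lin}$ is real. After a change of sign, $F\ge\sqrt3/2$ on $[0,d-\delta]$, while $|F|\le1/2$ on $[d+\delta,c]$. For $f:=\psi F$, Fourier inversion and the boundedness of the sine integral give

$$\frac13\log\frac{\delta_0}{2\delta}\le\int_\delta^{\delta_0/2}\frac{f(d-y)-f(d+y)}y\,dy\le C\|\hat f\|_{L^1}.$$

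From (1) and $|F|\le An$ we obtain $\|f\|_{L^2}\le C$. The function $\hat f$ is a combination, with coefficients bounded by $A$, of at most $n$ translates of one Schwartz function. For each $k\in\mathbb N$, its $L^1$ norm outside the $n^{1/k}$-neighborhood of their centers is therefore at most $C_k$. Inside this neighborhood we apply the Cauchy–Schwarz inequality. Thus $\|\hat f\|_{L^1}\le C_kn^{(1+1/k)/2}$, and the claim follows because $k$ is arbitrary.

**Proof of 2):** It suffices to treat large $n$. The Fourier transform of $\psi|b_u^{\rm lin}|^2$ is a combination, with coefficients bounded by $A^2$, of at most $n^2$ translates of one Schwartz function. The points $s\in[4n^3,8n^3]$ at distance at least $n$ from all centers form a set of measure at least $2n^3$. On this set the transform is $O(n^{-4})$. On the other hand, integration by parts gives $|\widehat{\psi\chi}(s)|=1/s+O(s^{-2})$. Plancherel's theorem yields the claim. □

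## 4. Broadband rotations on the time grid

Let $\theta:=\pi/12$ and $\rho:=R(\theta)$, so that $K=\rho^6$. In this section we approximate $\rho$ uniformly on $\Omega$ by pulses of polylogarithmic duration. We identify pulses with their propagators. Products then correspond to concatenation.

### 4.1. Inverting a pulse

For $U\in SU(2)$ put $U^Z:=ZUZ$ and $U^\sharp:=ZU^TZ=XU^{-1}X$. If $U$ is a pulse, then so are $U^Z$, $U^T$ and $U^\sharp$. They arise by changing the sign of the control, reversing time, or both. In this subsection all matrices are taken modulo sign.

**Lemma 4.1.** *Let $P,Q,V\in SU(2)$. Then:*

1) *$V^{-1}=KV^\sharp K$.*
2) *There holds*
$$\operatorname{dist}(PV^\sharp QVP^\sharp V^\sharp Q^\sharp,\,V^{-1})\le2\min\{\operatorname{dist}(P,K),\operatorname{dist}(Q,K)\}.$$
3) *With $\Delta:=PV^\sharp PV$ and $P':=PP^ZP^Z$ there holds*
$$\operatorname{dist}(P\Delta^Z\Delta P'\Delta^ZPV^\sharp P,\,V^{-1})\le C\operatorname{dist}(P,K)^2.$$

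*Proof.* **Proof of 1):** This restates the formula for $V^\sharp$. It implies $UKU^\sharp=U^\sharp KU=K$ for every $U$.

**Proof of 2):** If $P=K$, the product equals

$$KV^\sharp Q(VKV^\sharp)Q^\sharp=KV^\sharp(QKQ^\sharp)=V^{-1}.$$

If $Q=K$, it equals

$$P(V^\sharp KV)P^\sharp V^\sharp K=(PKP^\sharp)V^\sharp K=V^{-1}.$$

Each of $P$ and $Q$ occurs twice, which gives the estimate.

**Proof of 3):** Let $r:=\operatorname{dist}(P,K)$. Write $P=K\exp(i(p_1X+p_2Y+p_3Z))$ with $p_j=O(r)$. Then $PP=R(2p_1)+O(r^2)$ and $P^ZP^Z=R(-2p_1)+O(r^2)$. Hence $P'=P^{-1}+O(r^2)$.

By 1), $\Delta=I+O(r)$, so $\Delta^Z\Delta=D(\varphi)+O(r^2)$ for some $\varphi=O(r)$. Conjugation by $P$ turns this into $D(-\varphi)+O(r^2)$. Therefore $P\Delta^Z\Delta P'\Delta^Z\Delta=I+O(r^2)$. We delete the last factor $V$ to obtain the claim. □

### 4.2. Weak pulses

Let $\sigma(\varphi):=X\cos\varphi+Y\sin\varphi$. For an odd integer $\omega=2t+1$ define

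$$S_\omega(v):=D(-(t+1)x)\,T(v)\,D(tx).$$

This is the propagator of $\dot S=iv\,\sigma(2xs)S$ over $s\in[t,t+1]$. Consequently,

$$S_\omega(v)=I+iv\operatorname{sinc}(x)\,\sigma(\omega x)+O(v^2).\tag{5}$$

We index a pulse $v$ of duration $2M$ by the odd integers $|\omega|<2M$. The ordered product of the $S_\omega(v_\omega)$ is $S[v]:=D(-Mx)U_vD(-Mx)$. Define real functions $p_v$ and $q_v$ by

$$p_v+iq_v=\operatorname{sinc}(x)\sum_\omega v_\omega e^{i\omega x}.$$

**Lemma 4.2.** *With $F:=p_vX+q_vY$ and absolute constants there holds*

$$S[v]=I+iF+O(\|v\|_1^2)\qquad\text{and}\qquad S[-v]^{-1}S[v]=e^{2iF}+O(\|v\|_1^3).$$

*Proof.* The first formula is the Dyson expansion with remainder. For the second we may assume that $\|v\|_1$ is small. One more order of the expansion gives $\log S[\pm v]=\pm iF+F_2+O(\|v\|_1^3)$, with the same $F_2=O(\|v\|_1^2)$ for both signs. The Baker–Campbell–Hausdorff formula concludes the proof. □

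### 4.3. A Newton iteration for pulses

For a nonempty compact set $E=-E$ let $E_w:=E+[-w,w]$. We call $E$ *regular* if there is $C_E$ with the following property: for every $\eta\in(0,1/4]$, some pulse $W$ of duration at most $C_E\log^{26}(1/\eta)$ satisfies $\|W-\rho\|\le\eta$ on $E$.

**Lemma 4.3.** *There is $r_0=r_0(A)>0$ such that the following holds. Let $E_w\subset(-\pi/2,\pi/2)$ and $0<r\le r_0$. Let $W$ be a palindromic pulse of duration $L$ with*

$$\|W-\rho\|\le r\ \text{ on }E_w\qquad\text{and}\qquad|E_w|\,(L+1/w)\le r^{-2/3}.\tag{6}$$

*Then $E$ is regular.*

*Proof.* We first describe one step, which uses only the first condition in (6). Put

$$k:=\lceil2\log_2(1/r)\rceil,\qquad M:=\lceil L+6k/w\rceil,\qquad\Gamma:=M|E_w|\ge1.$$

We construct a palindromic pulse $W'$ of duration at most $321M$ with

$$\|W'-\rho\|\le C\Gamma r^2\qquad\text{on }E_{w/2}.\tag{7}$$

*The residual.* Since $W=W^T$, we have $W=w_0I+iw_1X+iw_3Z$ with real coefficients whose squares sum to one. Set

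$$p:=\frac{\sin\theta-w_1}{2\cos\theta},\qquad q:=\frac{w_3}{2\sin\theta}.$$

By (2), $p$ is even and $q$ is odd. On $E_w$ both are $O(r)$, and $w_0=\cos\theta+2p\sin\theta+O(r^2)$. Hence

$$W=\rho-2ipX\rho+2iq\sin\theta\,Z+O(r^2)\qquad\text{on }E_w.\tag{8}$$

*The correction.* Convolve the indicator function of $E_{3w/4}$ with $k$ centered box kernels of length $w/(2k)$ and mass one. The result $\zeta$ is even, is supported in $E_w$, and equals one on $E_{w/2}$. It satisfies $\|\zeta^{(j)}\|_\infty\le(4k/w)^j$ for $j\le k$. On $(-\pi/2,\pi/2)$ we expand

$$h:=\frac{\zeta\,(p+iq)}{\operatorname{sinc}}=\sum_{\omega\text{ odd}}v_\omega e^{i\omega x}.$$

The coefficients are real because $h(-x)=\overline{h(x)}$. For small $r_0$ they satisfy $|v_\omega|\le Cr\le A$.

Cauchy's estimates give $|(1/\operatorname{sinc})^{(j)}|\le Cj!\le Ck^j$ for $j\le k$. With (2) and the Leibniz rule we obtain

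$$\|h^{(k)}\|_\infty\le C(L+k+4k/w)^k\le CM^k.$$

Integration by parts yields $|v_\omega|\le C|E_w|(M/|\omega|)^k$, so

$$\sum_{|\omega|>2M}|v_\omega|\le C\Gamma2^{-k}\le C\Gamma r^2.$$

Let $v:=(v_\omega)_{|\omega|<2M}$. The Cauchy–Schwarz inequality and Parseval's identity give $\|v\|_1^2\le C\Gamma r^2$. By Lemma 4.2,

$$S[v]=I+i(pX+qY)+O(\Gamma r^2)\qquad\text{on }E_{w/2}.$$

The factors $D(-Mx)$ in $S[v]$ are not pulses. We replace each by the product in Lemma 4.1, part 3), with $V=D(Mx)$ and $P=W^6$. This product has duration $72L+7M$. We obtain a pulse $S$ with $\operatorname{dist}(S,S[v])\le Cr^2$ on $E_w$.

Now let $W':=S^TWS$. It is palindromic, has duration $289L+32M\le321M$, and does not depend on the sign of $S$. Since

$$i(pX-qY)\rho+i\rho(pX+qY)=2ipX\rho-2iq\sin\theta\,Z,$$

the first order terms in (8) cancel. This proves (7).

*The iteration.* We repeat the step with $r_j:=r^{(5/4)^j}$ in place of $r$ and $2^{-j}w$ in place of $w$. The quantities of step $j$ satisfy

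$$M_j\le L_j+C(5/2)^j\log(1/r)/w,\qquad L_{j+1}\le321M_j.$$

Hence $M_j\le C\,321^j(L+1/w)\log(1/r)$. By (6) and $r_j\le r$,

$$C\Gamma_jr_j^2\le\Big[C\,321^j\log(1/r)\,r_j^{1/12}\Big]\,r_j^{5/4}.$$

Because $r_j\le r^{1+j/4}$, the bracket is at most one for all $j$ if $r_0$ is small. By induction, the $j$-th pulse has error at most $r_j$ on $E_{2^{-j}w}$. The first $j$ with $r_j\le\eta$ satisfies $(5/4)^j\le C\log(1/\eta)$. Since $321<(5/4)^{26}$, the set $E$ is regular. □

### 4.4. From local to global

**Proposition 4.4.** *The set $\Omega$ is regular.*

*Proof.* By compactness it suffices to prove the following two claims. All neighborhoods are taken inside $(-\pi/2,\pi/2)$.

*Claim 1: For $0\le x_0\le c$, the set $\{\pm x_0\}$ has a regular neighborhood.*

There are pulses $V$ with $V(x_0)$ arbitrarily close to $R(\theta/2)$. For $x_0=0$ we take a pulse whose entries sum to $\theta/2$. For $x_0>0$, the closure of the set of all values $U_u(x_0)$ is a compact subsemigroup of $SU(2)$, hence a closed subgroup. By (5), its Lie algebra contains $i\sigma(x_0)$ and $i\sigma(3x_0)$. These are linearly independent because $0<2x_0<\pi$, so the subgroup is $SU(2)$.

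Fix $r\le r_0$ with $r^{-2/3}\ge16$. Choose $V$ such that $W:=V^TV$ satisfies $\|W(x_0)-\rho\|<r$. By (2) the same holds at $-x_0$. For $E:=\{\pm x_0\}_w$ we have $|E_w|(L+1/w)\le8(Lw+1)$. Thus (6) holds for small $w$, and $E$ is regular.

*Claim 2: If $E$ and $E'$ have regular neighborhoods, then so does $E\cup E'$.*

Let $E_w$ and $E'_w$ be regular. Fix an even $\zeta\in C_c^\infty((-\pi/2,\pi/2))$ that equals one on their union. For large $m$ let $M:=\lceil m^{1/10}\rceil$. Let $v$ consist of the coefficients with $|\omega|<2M$ of $\theta\zeta/(4m\operatorname{sinc})$.

By smoothness, $\|v\|_1=O(1/m)$ and the omitted coefficients have absolute sum $O(m^{-3})$. Lemma 4.2 gives

$$D(Mx)\,U_{-v}^{-1}\,U_v\,D(Mx)^{-1}=R\big(\theta/(2m)\big)+O(m^{-3})\qquad\text{on }E_w\cup E_w'.$$

By regularity there are pulses $P$ and $Q$ of duration $O(\log^{26}m)$ that are within $m^{-3}$ of $K$ on $E_w$ and on $E'_w$, respectively. We use them to replace the two inverses according to Lemma 4.1, part 2). The $m$-th power $V$ of the resulting pulse satisfies $\operatorname{dist}(V,R(\theta/2))=O(m^{-2})$ on the union.

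Hence $W:=V^TV$ has duration $O(m^{11/10})$ and error at most $r:=C'm^{-2}$ on $(E\cup E')_w$, with $C'$ independent of $m$. Since $11/10<4/3$, Lemma 4.3 applies for large $m$ to the set $(E\cup E')_{w/2}$ with margin $w/2$. □

A *word* is a product of letters $\rho^{\pm1}$, $T(v)^{\pm1}$ with $|v|\le A$, and delays $D(tx)$ with $t\in\mathbb Z$. Its *size* is the number of letters. Words can be inverted without changing their size, and they share the symmetry in (2).

**Corollary 4.5.** *Let $\eta\in(0,1/4]$, and let $W$ be a word of size $s$ whose delays satisfy $|t|\le t_*$. There is a pulse $u$ with $\operatorname{dist}(U_u,W)\le\eta$ on $\Omega$, with $\|u\|_0\le Cs\log^{26}(s/\eta)$, and with duration at most $st_*+Cs\log^{26}(s/\eta)$.*

*Proof.* Modulo sign we have $\rho^{-1}=\rho^{11}$ and $V^{-1}=\rho^6V^\sharp\rho^6$. Each letter is therefore a product of at most twelve factors $\rho$ and at most one time step or nonnegative delay. Delays contain no active step. We replace every $\rho$ by a pulse of accuracy $\eta/(12s)$ from Proposition 4.4. □

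## 5. Construction of the sparse pulses

It remains to find a short word that decides on which side of $d$ the point $x$ lies. We use one test for each dyadic distance from $d$. A short test for a fine scale is reliable only near $d$, so it must be switched off elsewhere. Doing this separately for each scale would give size of order $\ell^2$. We obtain the exponent one by sharing the switches along a tree.

By symmetry we only consider $x\in[0,c]$. Let $J:=[d/2,c]$. We fix $\xi\in(0,1/3]$, to be chosen at the end, and put $\Lambda:=\log(1/\xi)$. Matrices are again taken modulo sign.

### 5.1. Tests and masks

For $U=w_0I+i(w_1X+w_2Y+w_3Z)\in SU(2)$ let

$$\mu(U):=(w_0^2+w_1^2)^{1/2},\qquad\nu(U):=(w_2^2+w_3^2)^{1/2}.$$

The distance from $U$ to $\{\mu=0\}$ is at most $2\mu(U)$, and likewise for $\nu$. The matrix $U$ commutes with $X$ if $\nu(U)=0$ and anticommutes with $X$ if $\mu(U)=0$. For $[U,V]:=UVU^{-1}V^{-1}$ this gives

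$$[U,R(\varphi)]=\begin{cases}I&\text{if }\nu(U)=0,\\ R(-2\varphi)&\text{if }\mu(U)=0.\end{cases}\tag{9}$$

The next lemma is Grover's recursion [10]. We include its short proof.

**Lemma 5.1.** *The maps $\Phi_\pm(U):=U\rho^2U^{-1}\rho^{\pm2}U$ satisfy $\nu(\Phi_+U)=\nu(U)^3$ and $\mu(\Phi_-U)=\mu(U)^3$. For $\Phi:=\Phi_+\circ\Phi_-$ there holds $\mu(\Phi U)\le6\mu(U)^3$ and $\nu(\Phi U)\le6\nu(U)^3$.*

*Proof.* In an eigenbasis of $X$, let $\psi=(a,b)^T$ be the first column of $U$. Then $|a|=\mu(U)$ and $|b|=\nu(U)$. With $z=e^{i\pi/3}$ we have, up to scalars of modulus one,

$$\rho^2=\operatorname{diag}(z,1),\qquad\rho^{-2}=\operatorname{diag}(1,z),\qquad U\rho^2U^{-1}=I+(z-1)\psi\psi^*.$$

Since $z^2-z=-1$, the lower left entry of $\Phi_+U$ has modulus

$$\big|b\,\big(1+(z-1)(z|a|^2+|b|^2)\big)\big|=|b|^3.$$

Exchanging $a$ and $b$ gives the claim for $\Phi_-$. From $\mu^2+\nu^2=1$ we deduce $\mu(\Phi_+U)\le\sqrt3\,\mu(U)$ and $\nu(\Phi_-U)\le\sqrt3\,\nu(U)$. The bounds for $\Phi$ follow. □

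Let $g:=\rho^4=R(\pi/3)$, so that $g^{-2}=g$ modulo sign. Consider a word $W$ of size $s$ that satisfies $\operatorname{dist}(W,I)\le s\xi$ on a set $E_0$. We call it

- a *test* for $(E_1,E_0)$ if $\operatorname{dist}(W,g)\le s\xi$ on $E_1$;
- a *mask* for $(E_1,E_0)$ if $\operatorname{dist}(W,\{\mu=0\})\le s\xi$ on $E_1$.

Nothing is required outside $E_0\cup E_1$. The tolerance is proportional to the size because errors and sizes both add under multiplication.

**Lemma 5.2.** *Let $W$ be a test for $(E_1,E_0)$ of size $s$. Then:*

1) *$gW^{-1}$ is a test for $(E_0,E_1)$.*
2) *If $H$ is a mask for $(E_1',E_0')$, then $[H,W]$ is a test for $(E_1\cap E_1',\,E_0\cup E_0')$.*
3) *If $E_1\subset J$, there is a mask for $(E_1,E_0)$ of size at most $Cs\Lambda$.*

*Proof.* **Proof of 1):** This is immediate from the definition.

**Proof of 2):** A commutator is trivial as soon as one argument is trivial, whatever the other may be. If $\mu(H)=0$ and $W=g$, then it equals $g$ by (9). The error is at most twice the sum of the two tolerances, which is the tolerance of $[H,W]$.

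**Proof of 3):** Let $H:=\Phi_-^j\big(D(x)WD(-x)\big)$. If $W=I$, then $H=I$. If $W=g$, then

$$\nu\big(D(x)WD(-x)\big)=\tfrac{\sqrt3}2\sin2x,$$

which is bounded away from zero on $J$. By Lemma 5.1 we can choose $j$ with $3^j\le C\Lambda$ such that $\mu(H)\le\xi/2$ in this case. The word $H$ has size at most $3^j(s+4)$. It contains $3^j$ copies of $W^{\pm1}$ and further letters, so the total error $3^js\xi+\xi$ is within its tolerance. □

### 5.2. A single scale

In the next lemma, enlarging the interval on which a test is reliable costs only a logarithm.

**Lemma 5.3.** *Fix real functions $\zeta\in C_c^\infty((0,\pi/2))$ and $\phi\in C_c^\infty(\mathbb R)$. For $\lambda\in(0,4]$ let*

$$f(x):=\zeta(x)\,\phi\big((x-d)/\lambda\big).$$

*For every interval $E\subset[0,c]$ there is a test for $(E\cap\{f=1\},E\cap\{f=0\})$ of size at most $C\Lambda^2\log(2+|E|/\lambda)$ whose delays satisfy $|t|\le C/\lambda$. The constant may depend on $\zeta$ and $\phi$.*

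*Proof.* On $[0,\pi/2]$ expand

$$h:=\frac{\pi f}{4\operatorname{sinc}}=\sum_{\omega>0\text{ odd}}c_\omega\sin\omega x.$$

Three integrations by parts give $|c_\omega|\le C\lambda\min\{1,(\lambda\omega)^{-3}\}$. We truncate the series at $\omega\le C/\lambda$ with uniform error at most $1/200$. The sum $\Gamma$ of the remaining $|c_\omega|$ is at most $C$. If $\Gamma=0$, then $\{f=1\}$ is empty and $D(0)$ is a test.

Otherwise, draw $\omega_1,\dots,\omega_m$ independently with probabilities $|c_\omega|/\Gamma$. Set

$$v_j:=\frac\Gamma m\operatorname{sign}(c_{\omega_j}),\qquad h_m(x):=\sum_{j=1}^mv_j\sin\omega_jx.$$

The expectation of $h_m$ is the truncated series, and both functions are $C/\lambda$-Lipschitz. By Hoeffding's inequality, they differ by more than $1/400$ at a given point with probability at most $2e^{-m/C}$. We take a union bound over a net of $C(1+|E|/\lambda)$ points. For $m:=\lceil C\log(2+|E|/\lambda)\rceil$ with $C$ large, some outcome thus satisfies $|h_m-h|\le1/100$ on $E$. We also have $|v_j|\le A$.

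By (5) and $\sigma(\varphi)-\sigma(-\varphi)=2Y\sin\varphi$,

$$U:=\prod_{j=1}^mS_{\omega_j}(v_j)\,S_{-\omega_j}(-v_j)=\exp\big(2i\operatorname{sinc}(x)h_m(x)Y\big)+O(\Gamma^2/m).$$

This word has size $6m$. If the constant in $m$ is large, it is within $1/10$ of $\exp(i\pi fY/2)$ on $E$. Hence $\mu(U)\le1/10$ where $f=1$, and $\nu(U)\le1/10$ where $f=0$.

By Lemma 5.1, $j$ applications of $\Phi$ reduce these bounds to $4^{-3^j}$. The resulting word has size at most $9^j(6m+2)$. Choose $j$ with $3^j\le C\Lambda$ and $4^{-3^j}\le\xi/4$. By (9), $[\Phi^jU,g]$ is the desired test. □

### 5.3. Many scales

Let $N:=2+\lceil\log_2(1/\delta)\rceil$. For $0\le j<N$ put $\lambda_j:=2^{2-j}>\delta$ and

$$I_j:=\{x\in J:\ \lambda_j/2\le x-d\le\lambda_j\},$$
$$I_j^*:=\{x\in J:\ \lambda_j/4<x-d<5\lambda_j/4\},$$
$$B_j:=\{x\in J:\ |x-d|\le2\lambda_j\}.$$

The sets $I_j$ cover $[d+\delta,c]$, and $B_0=B_1=B_2=J$. The sets $I_i^*$ and $I_j^*$ are disjoint if $|i-j|\ge3$.

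A *block* is a set of the form $\mathcal B=\{j,j+3,\dots,j+3l\}\subset\{0,\dots,N-1\}$. A *test for $\mathcal B$* is a test for

$$\Big(\bigcup_{i\in\mathcal B}I_i,\ \ B_j\setminus\bigcup_{i\in\mathcal B}I_i^*\Big).$$

**Lemma 5.4.** *Every block has a test of size at most $CN\,2^{4\sqrt{\log_2N}}\Lambda^3$ whose delays satisfy $|t|\le C/\delta$.*

*Proof.* In Lemma 5.3 we use a fixed $\zeta$ that equals one on $J$, and two fixed functions $\phi$:

- $\phi_1$ equals one on $[1/2,1]$ and is supported in $(1/4,5/4)$;
- $\phi_2$ equals one on $[-1,1]$ and is supported in $(-2,2)$.

Fix an integer $k\ge2$. By induction on $h$ we construct tests of size at most $s_h$ for all blocks with at most $k^h$ elements. For the block $\{j\}$, Lemma 5.3 with $\phi_1$, $\lambda=\lambda_j$ and $E=B_j$ gives $s_0\le C\Lambda^2$.

Now let $\mathcal B$ have first element $j$ and at most $k^h$ elements. Split it into at most $k$ consecutive blocks with at most $k^{h-1}$ elements each. Let $\mathcal B'$ be one of them, with first element $j'$ and test $W'$. Apply Lemma 5.3 with $\phi_2$, $\lambda=\lambda_{j'}$ and $E=B_j$, and then Lemma 5.2, part 3). This produces a mask $H'$ for

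$$\big(\{x\in J:|x-d|\le\lambda_{j'}\},\ B_j\setminus B_{j'}\big).$$

Its size is at most $Ck^h\Lambda^3$, because $|B_j|/\lambda_{j'}\le4\cdot8^{k^h}$. By Lemma 5.2, part 2), $[H',W']$ is a test for

$$\Big(\bigcup_{i\in\mathcal B'}I_i,\ \ B_j\setminus\bigcup_{i\in\mathcal B'}I_i^*\Big).$$

We multiply these commutators over all $\mathcal B'$. The sets $I_i^*$, $i\in\mathcal B$, are disjoint. Hence on each $I_i$ one factor is $g$ and all others are $I$, up to their tolerances. On $B_j\setminus\bigcup_{i\in\mathcal B}I_i^*$ all factors are $I$, up to their tolerances. The product is therefore a test for $\mathcal B$, and

$$s_h\le2k\,s_{h-1}+Ck^{h+1}\Lambda^3.$$

Dividing by $(2k)^h$ and summing gives $s_h\le Ck(2k)^h\Lambda^3$. Finally, choose $h:=\lceil\sqrt{\log_2N}\rceil$ and $k:=2^h$. Then $k^h\ge N$ and

$$k(2k)^h=2^{h^2+2h}\le8N\,2^{4\sqrt{\log_2N}}.$$

All scales used exceed $\delta$, which gives the bound on the delays. □

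### 5.4. Proof of Theorem 2.2

The three residue classes modulo 3 in $\{0,\dots,N-1\}$ are blocks. We take their tests from Lemma 5.4 and combine them by Lemma 5.2.

1. Part 1) turns the test for a class $\mathcal B$ into a test for $\big([d/2,d],\bigcup_{i\in\mathcal B}I_i\big)$.
2. We convert two of these tests into masks and apply part 2) twice. This gives a test for $([d/2,d],[d+\delta,c])$, and part 1) gives one for $([d+\delta,c],[d/2,d])$.
3. We apply Lemma 5.3 with $\phi_2$, $\lambda=4$, $E=[0,c]$ and a function $\zeta\in C_c^\infty((d/2,\pi/2))$ that equals one on $[d,c]$. Part 3) then yields a mask for $([d,c],[0,d/2])$. With part 2) and the previous step we obtain a test for $([d+\delta,c],[0,d])$.
4. Part 3) converts this test into a mask $H$.

Let $W:=\rho^6[H,\rho^3]$. Its size satisfies

$$s\le CN\,2^{4\sqrt{\log_2N}}\Lambda^5\le CN^2\Lambda^5.$$

By (9), $W$ is within $s\xi$ of $K$ on $[0,d]$ and within $s\xi$ of $KR(-\pi/2)=I$ on $[d+\delta,c]$. By symmetry, the same holds on the reflected intervals.

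Choose $\xi:=(\eta/(C'N))^3$ with $C'$ large. Then $s\xi\le\eta/2$ and $\Lambda\le C\log(N/\eta)$. Corollary 4.5 with accuracy $\eta/2$ provides a pulse $u$ that satisfies (3) and

$$\|u\|_0\le CN\,2^{4\sqrt{\log_2N}}\log^{31}(N/\eta).$$

Its duration is at most $C/\delta$ times the right-hand side.

Finally, we have $N\le C\ell$, $\log(N/\eta)\le C\log N\log(1/\eta)$, and

$$2^{4\sqrt{\log_2N}}=e^{4\sqrt{\log2}\,\sqrt{\log N}}.$$

Since $\sqrt{\log2}<1$, the product of this factor and $\log^{31}N$ is at most $Ce^{4\sqrt{\log\ell}}$. This proves the theorem. □

## 6. Conclusions

In the discretized Bloch model of [15], with free horizon and under the Nyquist condition, a slice edge of width $\delta$ at fixed ripple requires $(\log(1/\delta))^{1+o(1)}$ active time steps, and this many suffice. The fraction of active steps can thus be as small as $\delta^{1-o(1)}$ while the duration stays nearly minimal.

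The constants in the construction are large, and we do not claim an improvement on a grid of 269 steps. Neither do we claim that the minimizers of (P) are this sparse. It remains open to close the subpolynomial gap in Corollary 2.3, part 1), and to determine the exponent in part 2), where we made no attempt to optimize the value 33.
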